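\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\newcommand{\pk}[1]{\mathbb{P}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large Uniform Tail Asymptotics of Aggregated Dirichlet Risks\\[2pt] with Unequal Powers}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Let $X$ be a fixed Dirichlet random vector whose radius is in the Gumbel max-domain of attraction. We find the exact tail asymptotics of $\sum_i\lambda_iX_i^{p_i}$ for arbitrary fixed powers $p_i>0$, uniformly in the non-negative weights. The powers may also vary with the threshold in a compact subset of $(0,\infty)$, provided that their non-zero distances from $1$ are of the same order. For a common power $p$ this connects the three formulas known for $p>1$, $p=1$ and $p<1$. For unbounded risks with fixed parameters and $\max_ip_i>1$ we also obtain a necessary and sufficient condition for the principle of a single big jump.

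\section{Introduction and Main Result}

Fix $d\ge2$ and $\alpha_1,\ldots,\alpha_d>0$, and put $\oa=\sum_i\alpha_i$. Write $|x|=\sum_i|x_i|$ and $\Sx=\{y\in[0,\infty)^d:|y|=1\}$. Let $Y_1,\ldots,Y_d$ be independent, with $Y_i$ having the $Gamma(\alpha_i,1)$ distribution. A Dirichlet random vector is a vector
$$X=RU,\qquad U=Y/|Y|,$$
where the radius $R>0$ is independent of $U$. Our only assumption on the distribution function $F=1-\oF$ of $R$ is that it belongs to the Gumbel max-domain of attraction. That is, for some positive function $w$,
\begin{equation}\label{G}
\oF(v+s/w(v))\sim e^{-s}\oF(v),\qquad v\uparrow x_F,\quad s\in\mathbb R,
\end{equation}
where $x_F\le\infty$ is the upper endpoint of $F$. This implies $vw(v)\to\infty$.

Take a fixed power $p>0$ and fixed weights $\lambda_i\ge0$ with maximum $1$, all positive if $p<1$. Let $\widetilde\lambda=\max_{\Sx}\sum_i\lambda_iy_i^p$. Hashorva \cite[Theorem 1.1]{H} proved that, with a constant $K>0$,
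\begin{equation}\label{old}
\mathbb P\Bigl\{\sum_i\lambda_iX_i^p>\widetilde\lambda u^p\Bigr\}\sim K(uw(u))^{-\beta}\oF(u),\qquad
\beta=\begin{cases}\oa-\max_{\lambda_i=1}\alpha_i,&p>1,\\ \sum_{\lambda_i<1}\alpha_i,&p=1,\\ (d-1)/2,&p<1,\end{cases}
\end{equation}
as $u\uparrow x_F$. Hashorva, Korshunov and Piterbarg \cite[Theorem 3]{HKP} obtained a formula of the same kind for a fixed smooth homogeneous function of a polar random vector, assuming a non-degenerate maximum. Both results use homogeneity to reduce the problem to the product of two fixed independent random variables, so they do not apply to unequal powers. Moreover, \eqref{old} is not uniform in its parameters, since $\beta$ jumps at $p=1$ and at ties between the largest weights.

This paper addresses both limitations. We study
$$S=g(X),\qquad g(x)=\sum_{i=1}^d\lambda_ix_i^{p_i},\quad x\in[0,\infty)^d,$$
where $p_i>0$ and the weights $\lambda_i\ge0$ are not all zero. By convention $p_i=1$ if $\lambda_i=0$. Let $I_-,I_0,I_+$ be the sets of indices with $p_i<1$, $p_i=1$, $p_i>1$, respectively. For a threshold $t>0$ put
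$$u=\min\{|x|:g(x)\ge t\},\qquad N=uw(u),\qquad \ve=\max_i|p_i-1|,\qquad \tau=\ve N .$$
The threshold, the weights and the powers may all depend on an index $n\to\infty$, which we suppress. When $\tau\to\infty$ we assume that, for a constant $\gamma\in(0,1)$ and all $i$,
\begin{equation}\label{P}
\gamma\le p_i\le1/\gamma,\qquad\text{and}\qquad p_i=1\ \text{ or }\ |p_i-1|\ge\gamma\ve .
\end{equation}
This holds for any fixed powers. It also holds for a common power that varies in a compact subset of $(0,\infty)$.

The tail of $S$ is governed by the local minimisers $\xi$ of $|x|$ on $\{g\ge t\}$. Let $\theta=|\xi|/\sum_ip_i\lambda_i\xi_i^{p_i}$ be the Lagrange multiplier at $\xi$. By Lemma \ref{L2}, each local minimiser has one of the following types.
\begin{itemize}
\item \emph{Type $j\in I_+$:} $\xi_i=(\theta\lambda_ip_i)^{1/(1-p_i)}$ for $i\in I_-\cup\{j\}$, and $\xi_i=0$ otherwise. We set $I=\{i:i\neq j\}$.
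\item \emph{Type $0$:} $\xi_i=(\theta\lambda_ip_i)^{1/(1-p_i)}$ for $i\in I_-$, and $\xi_i=0$ for $i\in I_+$. We set $I=I_-\cup I_+$.
\end{itemize}
There is at most one local minimiser of each type $j\in I_+$. Those of type $0$ differ only in how their mass is split within $I_0$, and we keep just one of them. Let $\Xi$ be the set of the retained local minimisers that satisfy
$$|\xi|<\min\bigl(x_F,\ u+\sqrt\tau/w(u)\bigr).$$
For $\xi\in\Xi$ define $z_i=w(|\xi|)\xi_i$, $1\le i\le d$, and
$$M=|\xi|w(|\xi|),\qquad z_0=\sum_{i\in I_0}z_i,\qquad \sigma^2=\sum_{i\in I_-}\frac{z_i}{1-p_i},\qquad
\delta_i=1-\theta\lambda_i\bigl(\ve w(|\xi|)\bigr)^{1-p_i}\quad(i\notin I_-).$$
Let $f$ be the convolution of the functions $1_{\{x>0\}}x^{\alpha_i-1}e^{-\delta_ix}/\Gamma(\alpha_i)$, $i\in I_0$. With $\mathcal N$ a standard normal random variable, put
$$H=\begin{cases}
\dfrac{z_j^{\alpha_j-1}}{\Gamma(\alpha_j)}\Bigl(1-\dfrac{(p_j-1)\sigma^2}{z_j}\Bigr)^{-1/2}&\text{for type }j\in I_+,\\[8pt]
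(2\pi\sigma^2)^{-1/2}&\text{for type $0$, if }I_0=\emptyset,\\[2pt]
\E f(z_0+\sigma\mathcal N)&\text{for type $0$, if }I_0\neq\emptyset .
\end{cases}$$
Finally, for $i\in I_-$ let
$$\Psi_i(z)=e^{-z(1-p_i)/p_i}\,\E\exp\bigl(z^{1-p_i}Y_i^{p_i}/p_i\bigr)
=e^{-z(1-p_i)/p_i}\sum_{k\ge0}\frac{\Gamma(\alpha_i+kp_i)}{\Gamma(\alpha_i)\,k!}\Bigl(\frac{z^{1-p_i}}{p_i}\Bigr)^k .$$

\begin{theo}\label{T}
Assume \eqref{G}. Let the threshold, the weights and the powers vary so that $u<x_F$ and $u\to x_F$.\\
a) If $\tau\to\infty$ and \eqref{P} holds, then
\begin{equation}\label{Ta}
\pk{S>t}\sim\Gamma(\oa)\sum_{\xi\in\Xi}\oF(|\xi|)\,M^{1-\oa}H\prod_{i\in I_-}\Psi_i(z_i)\prod_{i\in I\setminus I_-}\delta_i^{-\alpha_i},
\end{equation}
where $I,M,H,z_i,\delta_i$ are those of $\xi$.\\
b) If $\tau$ is bounded, then, with $b_i=N(1-\lambda_iu^{p_i}/t)$ and $\tau_i=N(p_i-1)$,
\begin{equation}\label{Tb}
\pk{S>t}\sim\oF(u)\,\E\exp\Bigl(\sum_{i=1}^d(\tau_iU_i\log U_i-b_iU_i)\Bigr).
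\end{equation}
\end{theo}

\noindent{\bf Remarks}: a) Every sequence of parameters has a subsequence on which $\tau$ is bounded or tends to infinity. Hence the theorem gives the tail uniformly over all non-negative weights and all powers satisfying \eqref{P}. It does not cover the case where $\tau\to\infty$ and the non-zero $|p_i-1|$ have different orders.\\
b) The function $\Psi_i$ is a normalised form of Fax\'en's integral, see \cite[Chapter 9]{O}. We have $\Psi_i(0)=1$, and the proof of Lemma \ref{L5} shows that
\begin{equation}\label{Psi}
\Psi_i(z)\sim\frac{z^{\alpha_i-1}}{\Gamma(\alpha_i)}\sqrt{\frac{2\pi z}{1-p_i}}\qquad\text{as }(1-p_i)z\to\infty .
\end{equation}
c) The theorem contains \eqref{old}. For fixed $p>1$, the set $\Xi$ eventually consists of the vertices of $u\Sx$ with $\lambda_j=1$, and $\delta_i\to1$. For $p=1$, use \eqref{Tb} and Lemma \ref{A2} iv). For $p<1$ we have $z_i=N\pi_i$, where $\pi_i=\lambda_i^{1/(1-p)}/\sum_k\lambda_k^{1/(1-p)}$. So the constant left unspecified in \cite{H} is
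\begin{equation}\label{K}
K=\Gamma(\oa)\Bigl(\frac{2\pi}{1-p}\Bigr)^{(d-1)/2}\prod_{i=1}^d\frac{\pi_i^{\alpha_i-1/2}}{\Gamma(\alpha_i)} .
\end{equation}

Section 2 relates the theorem to earlier work and draws three consequences. Section 3 contains the proofs, which use two auxiliary lemmas from the Appendix.

\section{Discussions and Extensions}

If $R$ has the $Gamma(\oa,1)$ distribution, then $w=1$ and the $X_i$ are independent. For fixed parameters and all $p_i<1$, the tail of $S$ then follows from the convolution theory of Balkema, Kl\"uppelberg and Resnick \cite{BKR}; see also Rootz\'en \cite{Ro} and Asmussen et al.\ \cite{AHLT}. We borrow from this line of work the use of exponential tilting and of a local limit theorem. Under \eqref{G} alone the $X_i$ are in general dependent, and $X$ need not have a density. For example, $\alpha_i=1/2$ gives $\sum_i\lambda_i|W_i|^{2p_i}$ for any spherical random vector $W$ whose squared radius satisfies \eqref{G}.

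Barbe \cite{B} developed Laplace's method for integrals of log-concave functions over general smooth sets far from the origin. He stresses that nearly minimising points have to be taken into account. In \eqref{Ta} each such point carries its own values of $\oF$ and $w$, because \eqref{G} does not determine $\oF(|\xi|)/\oF(u)$ when $w(u)(|\xi|-u)\to\infty$.

\subsection{Fixed Unequal Powers}

In this subsection $x_F=\infty$, and $\lambda_i>0$, $p_i>0$ are fixed. Let $p=\max_ip_i$ and normalise the weights so that $\max\{\lambda_i:p_i=p\}=1$. Put $I^*=\{i:p_i=p,\ \lambda_i=1\}$. Let $\alpha^*$ and $\ha$ be the sum and the maximum of $\alpha_i$ over $I^*$, and let $m^*$ be the number of $i\in I^*$ with $\alpha_i=\ha$.

\begin{korr}\label{C1}
Assume \eqref{G}. Let $\xi$ be a global minimiser and $\Psi=\prod_{i\in I_-}\Psi_i(w(u)\xi_i)$. As $t\to\infty$,
$$\pk{S>t}\sim\Gamma(\oa)\,\Psi\,\oF(u)\times\begin{cases}
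m^*N^{\ha-\oa}/\Gamma(\ha),&p>1,\\[2pt]
N^{\alpha^*-\oa}\,\Gamma(\alpha^*)^{-1}\prod_{i\in I_0\setminus I^*}(1-\lambda_i)^{-\alpha_i},&p=1,\\[2pt]
N^{1/2-\oa}\sqrt{(1-p)/(2\pi)},&p<1 .
\end{cases}$$
\end{korr}

Mitra and Resnick \cite{MR} give conditions on dependent risks under which only the largest power affects the tail of such a sum. For Dirichlet risks with a common power $p>1$, the principle of a single big jump always holds \cite{H}. With unequal powers it can fail, and the criterion involves the smallest power $p_*=\min_ip_i$.

\begin{korr}\label{C2}
In the setting of Corollary \ref{C1}, let $p>1$. Then
\begin{equation}\label{jump}
\pk{S>t}\Big/\sum_{i=1}^d\pk{\lambda_iX_i^{p_i}>t}
\end{equation}
tends to $1$ if and only if either $p_*\ge1$, or $p_*<1$ and $w(v)=o(v^{(p-1)/(1-p_*)})$ as $v\to\infty$. If $p_*<1$ and $w(v)/v^{(p-1)/(1-p_*)}\to\infty$, then \eqref{jump} tends to infinity.
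\end{korr}

For example, take $S=X_1^2+\sqrt{X_2}$ and $\oF(v)=\exp(-v^k)$. The ratio \eqref{jump} tends to $1$ if $0<k<3$ and to infinity if $k>3$. For $k=3$ the proof gives the limit $\E\exp(\sqrt{3Y_2}/2)$.

\subsection{The Transition at $p=1$}

To display the transition in its simplest form we take equal weights. Now $\ha=\max_i\alpha_i$, and $m^*$ is its multiplicity.

\begin{korr}\label{C3}
Assume \eqref{G} with $x_F\le\infty$. Let $S=\sum_iX_i^p$, where $p=p(v)$ stays in a compact subset of $(0,\infty)$ as $v\uparrow x_F$. Put $N_v=vw(v)$.\\
a) If $(p-1)N_v\to\infty$, then
$$\pk{S>v^p}\sim m^*\frac{\Gamma(\oa)}{\Gamma(\ha)}\Bigl(N_v\bigl[1-((p-1)N_v)^{1-p}\bigr]\Bigr)^{\ha-\oa}\oF(v).$$
b) If $(p-1)N_v\to c\in\mathbb R$, then $\pk{S>v^p}\sim\oF(v)\,\E\prod_iU_i^{cU_i}$.\\
c) If $(p-1)N_v\to-\infty$, then \eqref{old} holds with $u=v$ and the constant \eqref{K}.\\
In particular, for $p>1$ the fixed-power formula $\pk{S>v^p}\sim m^*\Gamma(\oa)\Gamma(\ha)^{-1}N_v^{\ha-\oa}\oF(v)$ holds if and only if $(p-1)\log N_v\to\infty$.
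\end{korr}

The transition is therefore asymmetric. Below $1$ the fixed-power formula is valid once $1-p\gg1/N_v$, whereas above $1$ it requires $p-1\gg1/\log N_v$.

\section{Proofs}

The letters $c,C,\kappa$ denote positive constants that do not depend on $n$ or on the variable $s$, and may change from line to line. Estimates are claimed for large $n$. We begin with the optimisation problem. The last inequality in \eqref{nd} is the reason why no non-degeneracy assumption is needed in Theorem \ref{T}.

\begin{lem}\label{L1}
Let $Q:\mathbb R\to\mathbb R$ be continuous and strictly increasing. For $i$ in a non-empty set $A\subset\{1,\ldots,d\}$, let $\phi_i\in C[0,1]$ satisfy $\phi_i'(y)=Q(\beta_i+q_i\log y)$ on $(0,1]$, with $\beta_i,q_i$ real. Let $y$ be a local maximiser of $\sum_{i\in A}\phi_i(y_i)$ on $\Sx_A=\{y\in\Sx:y_i=0,\ i\notin A\}$.

Then there is a $\mu$ such that $\beta_i+q_i\log y_i=\mu$ whenever $y_i>0$. Moreover, $y_i>0$ if $q_i<0$, and $\beta_i\le\mu$ if $q_i=0$. If $y_j>0$ for some $j$ with $q_j>0$, then
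\begin{equation}\label{nd}
y_i=0\quad(i\ne j,\ q_i\ge0),\qquad\beta_i<\mu\quad(q_i=0),\qquad\sum_{i:y_i>0}y_i/q_i>0,
\end{equation}
and $y$ is determined by $j$. All remaining local maximisers agree in the coordinates with $q_i\neq0$.
\end{lem}

\pf{Lemma \ref{L1}} The first three claims are the first order conditions; note that $\phi_i'(0+)=\sup Q>Q(\mu)$ if $q_i<0$.

Suppose $y_j>0$ and $q_j>0$, and let $i\ne j$ with $q_i\ge0$. If $y_i>0$, or if $q_i=0$ and $\beta_i=\mu$, then $s\mapsto\phi_j(y_j-s)+\phi_i(y_i+s)$ is strictly convex with right derivative zero at $0$. This contradicts maximality, and the first two parts of \eqref{nd} follow.

The function $G(s)=\sum_{i:y_i>0}e^{(s-\beta_i)/q_i}$ is strictly convex, with $G(\mu)=1$ and $G'(\mu)=\sum_{y_i>0}y_i/q_i$. Suppose that $G'(\mu)\le0$. Then some $q_i$ is negative, and $G(s)>1$ for $s<\mu$. For $s$ near $\mu$ consider the path
$$y_i(s)=e^{(s-\beta_i)/q_i}\quad(q_i<0),\qquad y_j(s)=1-\sum_{q_i<0}y_i(s).$$
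Along it the objective has derivative $y_j'(s)[Q(\beta_j+q_j\log y_j(s))-Q(s)]$. Here $y_j'(s)>0$, and the bracket has the sign of $1-G(s)$. So the objective is strictly larger for $s$ slightly below $\mu$ than at $\mu$, a contradiction. Hence $G'(\mu)>0$. Thus $\mu$ is the largest root of $G=1$, which determines $y$.

The remaining local maximisers lie on the face where all coordinates with $q_i>0$ vanish. There the objective is concave, and strictly concave in the coordinates with $q_i<0$. \QED

\begin{lem}\label{L2}
Every local minimiser $\xi$ of $|x|$ on $\{g\ge t\}$ is of type $0$ or of a type $j\in I_+$. For $i\in I_0$ we have $\theta\lambda_i\le1$, with equality if $\xi_i>0$. All local minimisers of type $0$ have the same $|\xi|$, $\theta$ and $(\xi_i)_{i\in I_-}$. There is at most one of type $j$, and it satisfies
\begin{equation}\label{big}
\frac{\xi_j}{p_j-1}>\sum_{i\in I_-}\frac{\xi_i}{1-p_i}.
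\end{equation}
Under \eqref{P} this gives $\xi_j\ge\gamma|\xi|/2$.
\end{lem}

\pf{Lemma \ref{L2}} We have $g(\xi)=t$, and $\xi/|\xi|$ is a local maximiser of $y\mapsto g(|\xi|y)$ on $\Sx$. Otherwise we could shrink a nearby point and stay in $\{g\ge t\}$. Coordinates with $\lambda_i=0$ vanish. Lemma \ref{L1} with $Q=\exp$, $q_i=p_i-1$ and $A=\{i:\lambda_i>0\}$ yields the types, the claim on $I_0$ and \eqref{big}.

For type $j$, the function $\sum_{i\in I_-\cup\{j\}}\lambda_i(\theta\lambda_ip_i)^{p_i/(1-p_i)}$ is strictly convex in $\log\theta$. At the multiplier it equals $t$ and has derivative $\theta^{-1}\sum_{i\in I_-\cup\{j\}}\xi_i/(1-p_i)<0$. This determines $\theta$.

A local minimiser of type $0$ solves the convex problem in which the coordinates in $I_+$ are set to zero. This determines $|\xi|$, and then Lemma \ref{L1} determines $(\xi_i)_{i\in I_-}$. These coordinates determine $\theta$, unless $I_-=\emptyset$, in which case $\theta=|\xi|/t$. \QED

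From now on $\gamma\le p_i\le1/\gamma$. In case b) of the theorem this holds eventually, since $\ve\to0$. For $y\in\Sx$ let $r(y)$ be the solution of $g(ry)=t$, with $r(y)=\infty$ if $g(y)=0$. The function $r$ is continuous with minimum $u$, and
\begin{equation}\label{rep}
\pk{S>t}=\E\,\oF(r(U)).
\end{equation}
Put $\bar p(x)=\sum_ip_i\lambda_ix_i^{p_i}/g(x)$, a weighted mean of the powers. The derivative of $\log g(vy)$ with respect to $\log v$ is $\bar p(vy)$. Hence, if $0<g(vy)\le t$, then for some $v'\in[v,r(y)]$
\begin{equation}\label{ray}
\frac{r(y)}v-1=\Bigl(\frac t{g(vy)}\Bigr)^{1/\bar p(v'y)}-1\ \ge\ \gamma\Bigl(1-\frac{g(vy)}t\Bigr).
\end{equation}
The lower bound also holds if $g(vy)=0$.

Let $a_i=\lambda_iu^{p_i}/t$ and $h(y)=\sum_ia_iy_i^{p_i}$. Then $\max_\Sx h=1$, so $a_i\le1$. Define
$$b_i=N(1-a_i),\qquad\Pi=\prod_i(1+b_i)^{-\alpha_i},\qquad L_0=N(1-h),\qquad D_0=w(u)(r-u).$$
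By \eqref{ray}, $D_0\ge\gamma L_0\ge0$ on $\Sx$.

\begin{lem}\label{L3}
For $y\in\Sx$ and $s\ge1$,
\begin{equation}\label{crude}
|L_0(y)-b\cdot y|\le C\tau,\qquad\pk{L_0(U)\le s}\le C(s+\tau)^{\oa}\,\Pi .
\end{equation}
If $\tau\to\infty$, then $\E\{\oF(r(U));D_0(U)\ge\sqrt\tau\}=o(\pk{S>t})$.
\end{lem}

\pf{Lemma \ref{L3}} We have
\begin{equation}\label{L0}
L_0(y)=b\cdot y-N\sum_ia_i(y_i^{p_i}-y_i),\qquad y_i^{p_i}-y_i=\int_1^{p_i}y_i^q\log y_i\,dq .
\end{equation}
The functions $x^q\log x$, $\gamma\le q\le1/\gamma$, are uniformly bounded and uniformly H\"older of order $\gamma/2$ on $[0,1]$. This gives the first bound in \eqref{crude}. The second then follows from Lemma \ref{A2} i).

Let $\tau\to\infty$. Choose $y^*$ with $L_0(y^*)=0$ and $k$ with $y_k^*\ge1/d$. By \eqref{crude}, $y_i^*\le C\tau/(1+b_i)$ for all $i$. Consider the set of $y\in\Sx$ with
$$0\le y_i-y_i^*\le\tau^{-2/\gamma}/(1+b_i),\qquad i\neq k .$$
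On it $y_k\ge1/(2d)$, and integrating the Dirichlet density shows that its probability is at least $c\tau^{-\kappa}\Pi$. The H\"older bound gives $L_0\le C$ on this set, and then $D_0\le C$ by \eqref{ray}. Therefore $\pk{S>t}\ge c\tau^{-\kappa}\Pi\,\oF(u)$.

On the other hand, \eqref{crude} and \eqref{DR} give, for every $k>\oa$,
$$\E\{\oF(r(U));D_0(U)\ge\sqrt\tau\}\le C_k\,\Pi\,\oF(u)\sum_{l\ge0}(2^l\sqrt\tau)^{-k}(2^l\tau)^{\oa}.$$
Taking $k$ large completes the proof. \QED

In the next two lemmas $\tau\to\infty$ and \eqref{P} holds. Put
$$q_i=(p_i-1)/\ve\in[-1,1],\qquad\beta_i=\ve^{-1}\log(a_ip_i)\in[-\infty,1].$$
It suffices to prove \eqref{Ta} along a subsequence of any given subsequence. We may therefore assume that $I_-,I_0,I_+$ and the set of types occurring in $\Xi$ do not depend on $n$. We may also assume that $\ve$, $q_i$, $\beta_i$ and each $\xi/|\xi|$, $\xi\in\Xi$, converge. Limits carry the superscript $\infty$. By \eqref{P}, $q_i^\infty\neq0$ for $i\notin I_0$.

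For a fixed $0<\eta<\gamma/(4d)$ and $\xi\in\Xi$ let
$$B_\xi=\bigl\{y\in\Sx:\ \bigl|y_i-\xi_i/|\xi|\bigr|\le\eta,\ i\in I\bigr\}.$$
These sets are disjoint. Indeed, $y_j\ge\gamma/2-d\eta>\eta$ on the set of type $j$, while $y_j\le\eta$ on the others.

\begin{lem}\label{L4}
i) Eventually, every $y\in\Sx$ with $r(y)<x_F$ and $D_0(y)<\sqrt\tau$ lies in some $B_\xi$, $\xi\in\Xi$.\\
ii) If $\xi\in\Xi$ is of type $j\in I_+$, then $\rho:=(p_j-1)\sigma^2/z_j\to\rho^\infty<1$, and $\delta_i\ge c\ve$ for $i\in I_0$.
\end{lem}

\pf{Lemma \ref{L4}} Let $\phi_i(x)=(a_ix^{p_i}-x)/\ve$, so that $\sum_i\phi_i(y_i)=(h(y)-1)/\ve\le0$ on $\Sx$. Let $A=\{i:\beta_i^\infty>-\infty\}$. For $i\in A$,
$$\phi_i'(x)=Q_\ve(\beta_i+q_i\log x),\qquad\text{where }Q_\ve(s)=(e^{\ve s}-1)/\ve,\quad Q_0(s)=s .$$
Since $|\phi_i'(x)|\le C(1+|\log x|)x^{\gamma-1}$, these $\phi_i$ converge uniformly on $[0,1]$. Their limits $\phi_i^\infty$ satisfy the assumptions of Lemma \ref{L1} with $Q=Q_{\ve^\infty}$. Let $\mathcal Y$ be the set of maximisers of $\sum_{i\in A}\phi_i^\infty(y_i)$ on $\Sx_A$. We claim that, along any subsequence,
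\begin{equation}\label{near}
D_0(y^n)<\sqrt\tau\ \text{ and }\ y^n\to y\qquad\Longrightarrow\qquad y\in\mathcal Y .
\end{equation}
Indeed, the hypothesis gives $1-h(y^n)=o(\ve)$. If $\ve^\infty>0$, then $a_i\to0$ exactly for $i\notin A$. The uniform limit of $h$ is maximal at $y$, is strictly increasing in the coordinates in $A$, and does not depend on the others. So $y\in\mathcal Y$. If $\ve^\infty=0$, then $b_i/\tau\to\infty$ for $i\notin A$, and \eqref{crude} gives $y_i^n\to0$ for these $i$. Also $\phi_i(y_i^n)\le((y_i^n)^{p_i}-y_i^n)/\ve\to0$ for them, by \eqref{L0}. Hence $\sum_{i\in A}\phi_i^\infty(y_i)\ge0$. As this sum is non-positive on $\Sx_A$, again $y\in\mathcal Y$.

i) If the claim fails, there are counterexamples $y^n\to y\in\mathcal Y$ along a subsequence. By Lemma \ref{L1}, the projection of $\mathcal Y$ on the coordinates outside $I_0$ is finite. Choose $\eta'>0$ so small that all points of $\mathcal Y$ in
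$$O=\{y'\in\Sx:|y_i'-y_i|\le\eta',\ i\notin I_0\}$$
have the same projection as $y$. Let $\hat y^n$ minimise $r$ on $O$. Eventually $r(\hat y^n)\le r(y^n)$, so \eqref{near} gives $\hat y_i^n\to y_i$ for $i\notin I_0$. Thus $\hat y^n$ is eventually interior to $O$ relative to $\Sx$, and $\xi=r(\hat y^n)\hat y^n$ is a local minimiser. It belongs to $\Xi$, up to the choice of the representative of type $0$. Moreover $y_i^n-\hat y_i^n\to0$ for $i\notin I_0$. If $\xi$ is of type $j$, then $\hat y^n$ vanishes on $I_0$, so this convergence holds for all $i$. In either case $y^n\in B_\xi$ eventually, a contradiction.

ii) By \eqref{near}, $\xi/|\xi|\to y\in\mathcal Y$, and $y_j\ge\gamma/2$. Now \eqref{nd} gives
$$\rho\to\frac{q_j^\infty}{y_j}\sum_{i\in I_-}\frac{y_i}{|q_i^\infty|}<1 .$$
For $i\in I_0$ we have $1-\delta_i=\lambda_i/(p_j\lambda_j\xi_j^{p_j-1})$. Hence, again by \eqref{nd},
$$-\ve^{-1}\log(1-\delta_i)=\beta_j+q_j\log(\xi_j/u)-\beta_i\to\mu-\beta_i^\infty\in(0,\infty].$$
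Since $\ve$ is bounded, $\delta_i\ge c\ve$. \QED

\begin{lem}\label{L5}
If $\eta$ is small enough, then for each $\xi\in\Xi$ the expectation $\E\{\oF(r(U));U\in B_\xi\}$ is asymptotically equivalent to the term of $\xi$ in \eqref{Ta}, including the factor $\Gamma(\oa)$.
\end{lem}

\pf{Lemma \ref{L5}} Write $v=|\xi|$, $B=\{U\in B_\xi\}$ and $\omega=\sqrt{M/\ve}$. By \eqref{DR}, $\ve M\ge\tau/(2+\sqrt\tau)\to\infty$. Hence $1/\ve=o(\omega)$ and $\omega=o(M)$. Put
$$k_i=\theta\lambda_iw(v)^{1-p_i},\qquad\ell_i(x)=x-z_i-k_i(x^{p_i}-z_i^{p_i}),\qquad\nu_i(dx)=\frac{x^{\alpha_i-1}}{\Gamma(\alpha_i)}\,dx .$$
For $i\in I_0$ we have $\ell_i(x)=\delta_ix$ with $\delta_i\ge0$ and $\delta_iz_i=0$. If $z_i>0$, then
\begin{equation}\label{second}
\ell_i(z_i)=\ell_i'(z_i)=0,\qquad\ell_i''(x)=\frac{1-p_i}{z_i}\Bigl(\frac x{z_i}\Bigr)^{p_i-2}.
\end{equation}
Since $\bar p(\xi)=v/(\theta t)$, we have the exact identity
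\begin{equation}\label{L}
L:=\sum_{i=1}^d\ell_i(MU_i)=\frac M{\bar p(\xi)}\Bigl(1-\frac{g(vU)}t\Bigr).
\end{equation}
For any index $k$, the law of $x=MU$ is
\begin{equation}\label{dens}
\Gamma(\oa)M^{1-\oa}\,\frac{x_k^{\alpha_k-1}}{\Gamma(\alpha_k)}\prod_{i\neq k}\nu_i(dx_i),\qquad x_k=M-\sum_{i\neq k}x_i>0 .
\end{equation}
For $i\in I$ let $J_i=\{x\ge0:|x-z_i|\le\eta M\}$ and $Z_i=\int_{J_i}e^{-\ell_i}d\nu_i$. Set $Z=\Gamma(\oa)M^{1-\oa}\prod_{i\in I}Z_i$. Steps 1--4 show that
\begin{equation}\label{goal}
L\ge c\sum_{i\in I}\ell_i(MU_i)\ge0\ \text{ on }B,\qquad
\pk{B,\,L\le s}\le Cs^\kappa ZH\quad(s\ge1),\qquad\E\{e^{-L};B\}\sim ZH .
\end{equation}

\step{Step 1: single coordinates.} Let $\sigma_i^2=z_i/(1-p_i)$ for $i\in I_-$, and $\sigma_i=0$ for $i\in I\setminus I_-$. We show that for $i\in I$, $x\in J_i$ and $s\ge1$,
\begin{gather}
(x-z_i)^2\le2\bigl(\sigma_i^2+C|x-z_i|/\ve\bigr)\ell_i(x),\label{p1}\\
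\nu_i\bigl(J_i\cap\{\ell_i\le s\}\bigr)\le Cs^\kappa Z_i,\label{p2}\\
Z_i\sim\Psi_i(z_i)\quad(i\in I_-),\qquad Z_i\sim\delta_i^{-\alpha_i}\quad(i\in I\setminus I_-),\label{p3}
\end{gather}
where the constant in \eqref{p1} does not depend on $\eta$. Note that \eqref{p1} implies $\ell_i\ge0$ on $J_i$, and
\begin{equation}\label{p4}
|x-z_i|\le Cs(\sigma_i+1/\ve)\le Cs\omega\qquad\text{if }\ell_i(x)\le s .
\end{equation}

Let $i\in I_-$. By \eqref{second}, $\ell_i''(x)\ge\sigma_i^{-2}\min(1,z_i^2/x^2)$. Integrating twice gives
\begin{equation}\label{conc}
(1-p_i)(x-z_i)^2\le2\max(x,z_i)\,\ell_i(x),\qquad x\ge0,
\end{equation}
and \eqref{p1} follows for all $x\ge0$. By convexity, the interval $\{\ell_i\le s\}$ lies in the dilation of $\{\ell_i\le1\}$ by the factor $s$ about $z_i$. Also $\nu_i([x,x'])\asymp(x'-x)(x')^{\alpha_i-1}$ for $0\le x<x'$. Since $\Psi_i(z_i)=\int_0^\infty e^{-\ell_i}d\nu_i$, we obtain
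\begin{equation}\label{dbl}
\nu_i(\ell_i\le s)\le Cs^{1+\alpha_i}\nu_i(\ell_i\le1)\le Cs^{1+\alpha_i}\Psi_i(z_i).
\end{equation}
So $\{\ell_i>s\}$ contributes at most $C\Psi_i(z_i)/s$ to this integral. For fixed $s$ we eventually have $\{\ell_i\le s\}\subset J_i$. This proves \eqref{p3} and \eqref{p2}.

Let $i\in I\cap I_0$. Then $\xi$ is of a type $j\in I_+$, $z_i=0$, and $\delta_i\ge c\ve$ by Lemma \ref{L4}. As $\delta_iM\to\infty$, all three claims are immediate.

Let $i\in I\cap I_+$, and put $e_i=p_i-1\in[\gamma\ve,\ve]$. Then $z_i=0$ and
$$\ell_i(x)=x(1-e^{-\chi(x)}),\qquad\chi(x)=-\log(k_ix^{e_i}).$$
We have $k_iM^{e_i}=a_i(v/u)^{p_i}/\bar p(\xi)$, where $a_i\le1$, $v/u\le1+\ve$ and $\bar p(\xi)\ge e^{-\ve/\gamma}$. Hence $\chi(x)\ge e_i(\log(M/x)-C_0)$ for a constant $C_0$. Take $\eta\le e^{-C_0-2}$. Then $\chi\ge2e_i$ on $J_i$, and therefore
\begin{equation}\label{cvx}
\ell_i(x)\ge c\ve x,\qquad\frac{x\ell_i'(x)}{\ell_i(x)}=1-\frac{e_i}{e^{\chi(x)}-1}\ge\frac12,\qquad x\in J_i\setminus\{0\}.
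\end{equation}
The first bound gives \eqref{p1}. Put $\chi_0=\chi(1/\ve)$. Then $\delta_i=1-e^{-\chi_0}$, and
$$\chi_0/e_i\ge\log(\ve M)-C_0\to\infty,\qquad c\le\delta_i/\ve\le\chi_0/e_i .$$
Consequently $\chi(x/\delta_i)=\chi_0+e_i\log(\delta_i/(\ve x))\sim\chi_0$ for fixed $x>0$, and so $\ell_i(x/\delta_i)\to x$. By \eqref{cvx}, eventually $\ell_i(x/\delta_i)\ge\sqrt x/2$ for $1\le x\le\eta\delta_iM$. Since $\delta_iM\to\infty$, dominated convergence gives \eqref{p3}. The same lower bound gives \eqref{p2}.

\step{Step 2: tilted variables.} Let $T_i$, $i\in I$, be independent with laws $Z_i^{-1}1_{J_i}e^{-\ell_i}\nu_i$, and put $\Delta=\sum_{i\in I}(T_i-z_i)$. By \eqref{p2},
\begin{equation}\label{mom}
\E e^{a\ell_i(T_i)}=O(1)\qquad\text{for each }a<1 .
\end{equation}
Each ratio $\sigma_i/\omega$ converges. If the limit is zero, then $(T_i-z_i)/\omega\to0$ in probability, by \eqref{p4} and \eqref{mom}.

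Otherwise $(1-p_i)z_i\to\infty$, that is, $\sigma_i=o(z_i)$. Then \eqref{second} gives $\ell_i(z_i+\sigma_ix)\to x^2/2$ locally uniformly, while \eqref{conc} and \eqref{dbl} give tightness on the scale $\sigma_i$. This proves \eqref{Psi}. It also shows that the density of $(T_i-z_i)/\sigma_i$ converges locally uniformly to the standard normal density $\varphi$. If in addition $z_i\ge2\eta M$, then the convergence is uniform, because \eqref{second} bounds this density by $Ce^{-cx^2}$.

In particular, $\Delta/\omega$ converges in law to a centred normal variable with variance $\lim\sigma^2/\omega^2\ge0$.

\step{Step 3: type $j\in I_+$.} On $B$ write $x=MU$ and $\Lambda=\sum_{i\neq j}\ell_i(x_i)$. Then $x_j\asymp z_j\asymp M$. By \eqref{p1} and the Cauchy--Schwarz inequality,
$$(x_j-z_j)^2\le2(\sigma^2+C\eta\omega^2)\Lambda .$$
By \eqref{second},
\begin{equation}\label{lj}
-\ell_j(x_j)=\frac{(p_j-1)(x_j-z_j)^2}{2z_j}\bigl(1+O(|x_j-z_j|/M)\bigr).
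\end{equation}
Since $(p_j-1)\omega^2/z_j\le2/\gamma$, we get $-\ell_j(x_j)\le(\rho+C\eta)\Lambda$, with $C$ independent of $\eta$. By Lemma \ref{L4} ii) we can fix $\eta$ so small that $-\ell_j(x_j)\le\rho'\Lambda$ for a constant $\rho'<1$. This is the first part of \eqref{goal}. The second follows from \eqref{dens} with $k=j$ and \eqref{p2}, because $H\asymp M^{\alpha_j-1}$. Finally,
$$\E\{e^{-L};B\}=Z\,\frac{z_j^{\alpha_j-1}}{\Gamma(\alpha_j)}\,\E\bigl\{(1-\Delta/z_j)^{\alpha_j-1}e^{-\ell_j(z_j-\Delta)}\bigr\}.$$
By Step 2 and \eqref{lj}, the last integrand converges in law to $\exp(\rho^\infty\mathcal N^2/2)$. It is bounded by $C\exp(\rho'\sum_{i\in I}\ell_i(T_i))$, so it is uniformly integrable by \eqref{mom}. Its mean therefore tends to $(1-\rho^\infty)^{-1/2}$, and \eqref{goal} follows.

\step{Step 4: type $0$.} All terms of $L$ are non-negative on $B$, which gives the first part of \eqref{goal}. Let $f_s$ be defined like $f$, with $\delta_i/s$ in place of $\delta_i$. Recall that either $z_0=0$ or $\min_{I_0}\delta_i=0$. Passing to a subsequence, we distinguish two cases.

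Suppose first that $z_0\ge M/2$. Then $z_0-\Delta\in[M/4,5M/4]$, and $\Delta/M\to0$ in probability. By \eqref{dens} and Lemma \ref{A2} ii),
$$\E\{e^{-L};B\}=Z\,\E f(z_0-\Delta)\sim Zf(z_0).$$
Bound the indicator of $\sum_{I_0}\delta_ix_i\le s$ by $\exp(1-\sum_{I_0}\delta_ix_i/s)$. Then \eqref{p2} and the same lemma give
$$\pk{B,\,L\le s}\le Cs^\kappa Z\sup_{[M/4,5M/4]}f_s\le Cs^\kappa Zf(z_0).$$
It remains to see that $H\sim f(z_0)$. By Lemma \ref{A2} ii), the ratios $f(z_0x)/f(z_0)$ are equicontinuous at $x=1$ and bounded by $C(x^{\min_i\alpha_i-1}+x^{\oa-1})$. Since $\sigma/z_0\to0$, the integral of this bound against the law of $1+\sigma\mathcal N/z_0$, over the positive $x$ outside any neighbourhood of $1$, tends to zero. So $H\sim f(z_0)$.

Suppose now that $z_0<M/2$. Then $\sigma\asymp\omega$, and $z_k\ge M/(2d)\ge2\eta M$ for some $k\in I_-$, which we may take to be fixed. By Step 2, $Z_k\asymp M^{\alpha_k-1}\sigma$. The density $\varphi_n$ of $\Delta/\sigma$ is the convolution of a uniformly convergent density with a weakly convergent law. Hence $\varphi_n\to\varphi$ uniformly.

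On $B\cap\{L\le s\}$ we have $MU_k\asymp M$, and \eqref{p4} gives
\begin{equation}\label{win}
\Bigl|M\sum_{i\in I_0}U_i-z_0\Bigr|\le C_1s\sigma
\end{equation}
for a constant $C_1\ge1$. If $I_0=\emptyset$, the second part of \eqref{goal} follows from \eqref{dens} and \eqref{p2}, and the third from $\E\{e^{-L};B\}=Z\varphi_n(0)/\sigma$. If $I_0\neq\emptyset$, then \eqref{dens}, \eqref{p2} and Lemma \ref{A2} iii) give
$$\pk{B,\,L\le s}\le\frac{Cs^\kappa Z}\sigma\int_{|x-z_0|\le C_1s\sigma}f_{C_1s}(x)\,dx
\le\frac{Cs^\kappa Z}\sigma\int_{|x-z_0|\le\sigma}f(x)\,dx\le Cs^\kappa ZH .$$
Furthermore,
$$\E\{e^{-L};B\}=\frac Z\sigma\int\varphi_n\Bigl(\frac{z_0-x}\sigma\Bigr)f(x)\,dx,\qquad
ZH=\frac Z\sigma\int\varphi\Bigl(\frac{z_0-x}\sigma\Bigr)f(x)\,dx .$$
For fixed $s$, the parts of the two integrals over $|x-z_0|\le C_1s\sigma$ are asymptotically equivalent. The remaining parts contribute at most $CZH/s$. For the first integral this follows from \eqref{win} and the bound on $\pk{B,\,L\le s}$. For the second it follows from Lemma \ref{A2} iii) and the decay of $\varphi$. Letting $s\to\infty$ completes the proof of \eqref{goal}.

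\step{Step 5: return to $F$.} Let $D=w(v)(r(U)-v)$. By \eqref{ray} and \eqref{L}, $D\ge\gamma^2L$ on $B$. Fix $s$. Uniformly on $B\cap\{L\le s\}$ we have $r(U)/v\to1$, and $U_i-\xi_i/v\to0$ for $i\notin I_0$, by \eqref{goal} and \eqref{p4}. Now
$$\bar p(x)=1+\frac t{g(x)}\sum_{i\notin I_0}(p_i-1)a_i(x_i/u)^{p_i},$$
so $\bar p(v'U)-\bar p(\xi)\to0$ on that event, uniformly in $v'\in[v,r(U)]$. By \eqref{ray} and \eqref{L}, $D-L\to0$ uniformly there. Lemma \ref{A1} with $m=ZH$ yields $\E\{\oF(r(U));B\}\sim\oF(v)ZH$, and \eqref{p3} finishes the proof. \QED

\pf{Theorem \ref{T}} a) Split \eqref{rep} over the disjoint sets $B_\xi$ and the complement of their union. The complement is negligible by Lemmas \ref{L4} i) and \ref{L3}. Lemma \ref{L5} evaluates the other parts.

b) Here $\bar p\to1$ uniformly, so \eqref{ray} gives $D_0-L_0\to0$ uniformly on $\{L_0\le s\}$. By \eqref{crude} and Lemma \ref{A1},
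$$\pk{S>t}=\oF(u)\bigl(\E e^{-L_0(U)}+o(\Pi)\bigr).$$
Let $L_1(y)=b\cdot y-\sum_i\tau_iy_i\log y_i$. By \eqref{L0},
$$L_0(y)-L_1(y)=\sum_i(1-a_i)\tau_iy_i\log y_i+O(N\ve^2).$$
Since $(1-a_i)y_i|\log y_i|\le C\sqrt{b_iy_i/N}$, this difference tends to zero uniformly on $\{b\cdot y\le s\}$. Both $L_0$ and $L_1$ are within a constant of $b\cdot y$. So, by Lemma \ref{A2} i), the event $\{b\cdot U>s\}$ contributes at most $C\Pi/s$ to $\E e^{-L_0(U)}$ and to $\E e^{-L_1(U)}$. The two means thus differ by $o(\Pi)$. Finally, \eqref{crude} at a zero of $L_0$ gives $\min_ib_i\le C$. Hence $\E e^{-L_1(U)}\asymp\Pi$ by Lemma \ref{A2} i), and \eqref{Tb} follows. \QED

\pf{Corollary \ref{C1}} If all $p_i=1$, use \eqref{Tb} and Lemma \ref{A2} iv). Otherwise \eqref{Ta} applies. On $\Sx$ the functions $g(uy)/u^p$ converge uniformly to $\sum_{p_i=p}\lambda_iy_i^p$. So the points $\xi/|\xi|$, $\xi\in\Xi$, approach the set of maximisers of this limit.

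Let $p>1$. The maximisers are the vertices with index in $I^*$, so only types $j\in I^*$ occur. By symmetry they all occur and are global minimisers. We have $z_j\sim N$, $\sigma^2=o(N)$ and $\theta\sim u^{1-p}/p$. For $i\notin I_-$ this gives $1-\delta_i\asymp u^{p_i-p}N^{1-p_i}\to0$, and the claim follows.

If $p\le1$, only type $0$ occurs. For $p=1$ we have $z_0\sim N$ and $\theta=1$. Then $H\sim f(z_0)$ by Step 4 above, and Lemma \ref{A2} iv) applies. For $p<1$ we have $\sigma^2\sim N/(1-p)$. \QED

\pf{Corollary \ref{C2}} Choose $j\in I^*$ with $\alpha_j=\ha$, and let $\overline G$ be the survival function of $X_j$. By \cite[Theorem 1.1 and Remark a)]{H}, it satisfies \eqref{G} with the same $w$, and
$$\overline G(v)\sim\Gamma(\oa)\Gamma(\ha)^{-1}(vw(v))^{\ha-\oa}\oF(v).$$
The analogous formula holds for every $X_i$. Put $u_0=t^{1/p}$. By \eqref{DR}, the terms with $i\notin I^*$ in the denominator of \eqref{jump} are negligible. Hence \eqref{jump} is asymptotically equivalent to $\Psi\,\overline G(u)/\overline G(u_0)$.

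If $I_-=\emptyset$, then $u=u_0$ and $\Psi=1$. Otherwise take $\xi$ of type $j$. From
$$u_0^p-\xi_j^p=p\xi_j^{p-1}\sum_{i\in I_-}\xi_i/p_i,\qquad\xi_j\sim u_0,\qquad\theta\sim u^{1-p}/p,$$
we obtain
$$w(u)(u_0-u)\sim\zeta:=\sum_{i\in I_-}\frac{1-p_i}{p_i}z_i\asymp w(u)\,u^{-(p-1)/(1-p_*)} .$$
Along a sequence on which $\zeta$ is bounded, \eqref{jump} is equivalent to
$$\Psi e^\zeta=\prod_{i\in I_-}\E\exp\bigl(z_i^{1-p_i}Y_i^{p_i}/p_i\bigr),$$
which tends to $1$ if and only if $\zeta\to0$. If $\zeta\to\infty$, then $\Psi\ge c\zeta^{-\kappa}$ by \eqref{Psi}. By \eqref{DR} applied to $\overline G$, the ratio $\overline G(u)/\overline G(u_0)$ grows faster than every power of $\zeta$. So \eqref{jump} tends to infinity. \QED

\pf{Corollary \ref{C3}} a) Here $u=v$, the set $\Xi$ consists of the vertices of $v\Sx$, and $\delta_i=1-\tau^{1-p}/p$. We have
$$0\le\frac{\delta_i}{1-\tau^{1-p}}-1\le\frac{p-1}{\tau^{p-1}-1}\le\frac1{\log\tau}.$$
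As $N\delta_i\to\infty$, only the vertices with $\alpha_j=\ha$ contribute to \eqref{Ta}.

b) If $p\ge1$, then $u=v$ and $b_i=0$ in \eqref{Tb}. If $p<1$, then $u=vd^{(p-1)/p}$, so $w(v)(u-v)\to c\log d$. Hence $N\sim N_v$, $\oF(u)\sim d^{-c}\oF(v)$ and $b_i\to-c\log d$. The powers of $d$ cancel in \eqref{Tb}.

c) Use \eqref{Ta} and \eqref{Psi} with $z_i=N/d$.

For the last claim, note that $\tau^{1-p}\asymp N_v^{1-p}$. If $(p-1)\log N_v\to\infty$, then a) gives the fixed-power formula. Otherwise $(p-1)\log N_v$ is bounded along a subsequence on which a) or b) applies. In case a) the square bracket stays away from $1$. In case b) the tail is of order $\oF(v)$. In both cases the fixed-power formula fails. \QED

\section{Appendix}

We use the following standard consequences of \eqref{G}; see \cite[Section 1.1]{Re}. Both \eqref{G} and $w(v+s/w(v))\sim w(v)$ hold locally uniformly in $s$. Also $\oF(v)\sim C\exp(-\int^v dx/a(x))$, where $a\sim1/w$ is absolutely continuous and $a'\to0$ at $x_F$. Given $k\ge2$, we thus have $a(v')\le a(v)+(v'-v)/k$ for $v\le v'<x_F$ and $v$ near $x_F$. For such $v,v'$ and all $s\ge0$ it follows that
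\begin{equation}\label{DR}
\oF(v+s/w(v))\le C_k(1+s)^{-k}\oF(v),\qquad\frac1{w(v')}\le\frac2{w(v)}+v'-v .
\end{equation}
The first bound is due to Davis and Resnick \cite[Proposition 1.1]{DR}. The next lemma is a triangular array version of the random scaling argument of \cite[Theorem 3.1]{HPT}.

\begin{lem}\label{A1}
Let the numbers $v<x_F$ and $m>0$, the event $B$ and the random variables $D,L$ depend on $n$, with $v\to x_F$. Suppose that $D\ge cL\ge0$ on $B$, that $\pk{B,\,L\le s}\le Cs^\kappa m$ for $s\ge1$, and that $D-L\to0$ uniformly on $B\cap\{L\le s\}$ for each $s$. Then
$$\E\{\oF(v+D/w(v));B\}=\oF(v)\bigl(\E\{e^{-L};B\}+o(m)\bigr).$$
\end{lem}

\pf{Lemma \ref{A1}} On $B\cap\{L\le s\}$, an event of probability $O(m)$, the difference between $\oF(v+D/w(v))/\oF(v)$ and $e^{-L}$ tends to zero uniformly. By \eqref{DR}, both are at most $C(1+L)^{-\kappa-1}$ on $B$. Summing over the events $\{2^ls<L\le2^{l+1}s\}$ shows that $B\cap\{L>s\}$ contributes at most $Cm/s$. Let $n\to\infty$ and then $s\to\infty$. \QED

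In the last lemma the index $i$ runs over a non-empty set $A\subset\{1,\ldots,d\}$. Put $\alpha_A=\sum_{i\in A}\alpha_i$ and $V_i=Y_i/\sum_{k\in A}Y_k$. For $\delta_i\ge0$ and $s\ge1$, the convolution of the functions $1_{\{x>0\}}x^{\alpha_i-1}e^{-\delta_ix/s}/\Gamma(\alpha_i)$ is
$$f_s(x)=\frac{x^{\alpha_A-1}}{\Gamma(\alpha_A)}\,\E e^{-x\,\delta\cdot V/s},\qquad x>0 .$$
We write $f=f_1$.

\begin{lem}\label{A2}
In i)--iii) the constants depend only on $d$, the $\alpha_i$ and $C_0$.\\
i) Let $b_i\ge0$ and $\Pi=\prod_i(1+b_i)^{-\alpha_i}$. Then $\pk{b\cdot V\le s}\le(1+s)^{\alpha_A}\Pi$. If $\min_ib_i\le C_0$, then $\E e^{-b\cdot V}\asymp\Pi$.\\
ii) If $\delta_k=0$ for some $k$, then for $x>0$
$$f(x)\asymp x^{\alpha_k-1}\prod_{i\neq k}\Bigl(\frac x{1+\delta_ix}\Bigr)^{\alpha_i},\qquad f_s(x)\le Cs^{\alpha_A}f(x),\qquad|xf'(x)|\le Cf(x).$$
iii) Let $\sigma>0$ and $z\ge0$. If $z=0$ or $\min_i\delta_i=0$, then $\int_{|x-z|\le s\sigma}f_s\le Cs^\kappa\int_{|x-z|\le\sigma}f$.\\
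iv) If the $\delta_i$ are fixed and $\alpha^*=\sum_{\delta_i=0}\alpha_i>0$, then $f(x)\sim x^{\alpha^*-1}\Gamma(\alpha^*)^{-1}\prod_{\delta_i>0}\delta_i^{-\alpha_i}$ as $x\to\infty$.
\end{lem}

\pf{Lemma \ref{A2}} i) Computing $\E\exp(-\sum_ib_iY_i)$ directly and by conditioning on $V$ gives the classical identity $\E(1+b\cdot V)^{-\alpha_A}=\Pi$. Both upper bounds follow. For the lower bound, take $k$ with $b_k\le C_0$ and integrate over $\{V_i\le1/(2d(1+b_i)),\ i\neq k\}$.

ii) The first two claims follow from i). The third follows from $|xf'(x)|\le|\alpha_A-1|f(x)+f_2(x)$.

iii) If $z=0$, use $f_s(sx)=s^{\alpha_A-1}f(x)$. Otherwise ii) applies. The product there is increasing in $x$, and it grows at most by the factor $s^{\alpha_A}$ when $x$ is multiplied by $s$. Hence $\int_x^{x'}f\asymp(x'-x)f(x')$ for $0\le x<x'$, and $f(z+s\sigma)\le Cs^\kappa f(z+\sigma)$. Together with $f_s\le Cs^{\alpha_A}f$ this gives the claim.

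iv) Unless all $\delta_i$ vanish, $f$ is the convolution of $x^{\alpha^*-1}/\Gamma(\alpha^*)$ with an exponentially decaying function whose integral is $\prod_{\delta_i>0}\delta_i^{-\alpha_i}$. Split the convolution integral at $x/2$. Dominated convergence handles one part, and the other is exponentially small. \QED

\begin{thebibliography}{99}

\bibitem{AHLT} S.~Asmussen, E.~Hashorva, P.J. Laub, and T.~Taimre. Tail asymptotics of light-tailed Weibull-like sums. {\em Probab. Math. Statist.}, 37:235--256, 2017.

\bibitem{BKR} A.A. Balkema, C.~Kl\"uppelberg, and S.I. Resnick. Densities with Gaussian tails. {\em Proc. London Math. Soc.}, 66:568--588, 1993.

\bibitem{B} Ph.~Barbe. {\em Approximation of Integrals over Asymptotic Sets with Applications to Statistics and Probability}. arXiv:math/0312132, 2003.

\bibitem{DR} R.~Davis and S.~Resnick. Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution. {\em Stochastic Process. Appl.}, 30:41--68, 1988.

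\bibitem{H} E.~Hashorva. Extremes of aggregated Dirichlet risks. {\em J. Multivariate Anal.}, 133:334--345, 2015. arXiv:1404.3304.

\bibitem{HKP} E.~Hashorva, D.~Korshunov, and V.I. Piterbarg. Asymptotic expansion of Gaussian chaos via probabilistic approach. {\em Extremes}, 18:315--347, 2015. arXiv:1307.5857.

\bibitem{HPT} E.~Hashorva, A.G. Pakes, and Q.~Tang. Asymptotics of random contractions. {\em Insurance Math. Econom.}, 47:405--414, 2010.

\bibitem{MR} A.~Mitra and S.I. Resnick. Aggregation of risks and asymptotic independence. arXiv:0807.4200, 2008.

\bibitem{O} F.W.J. Olver. {\em Asymptotics and Special Functions}. Academic Press, New York, 1974.

\bibitem{Re} S.I. Resnick. {\em Extreme Values, Regular Variation, and Point Processes}. Springer, New York, 1987.

\bibitem{Ro} H.~Rootz\'en. A ratio limit theorem for the tails of weighted sums. {\em Ann. Probab.}, 15:728--747, 1987.

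\end{thebibliography}
\end{document}
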